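# Gaussian Particle Amplification: Full-Covariance Variational Draws from $D^{o(1)}$ Gradients for Highly Smooth, Well-Conditioned Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The best Gaussian approximation to a posterior on $\mathbb R^D$ has order $D^2$ parameters, and a cloud of fewer than $D$ particles has a singular covariance. We show that this Gaussian can nevertheless be sampled with far fewer particles. Suppose that the potential is strongly convex with condition number $\kappa$, and that its higher derivatives have bounded norms when unfolded into matrices. Starting near the mode, and for every fixed $\eta>0$, we generate a draw within total variation $\varepsilon$ of the optimal full-covariance Gaussian from $O(\kappa^{\gamma}+(D/\varepsilon)^\eta)$ gradients, where $\gamma$ is an absolute constant. In exact real arithmetic, the remaining time and memory are $D$ times this bound. The derivative condition holds for logistic regression with any design matrix. It can be dropped if the gradient of a Gaussian convolution of the potential is available.

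## 1. Introduction

The *Gaussian Variational Approximation* **(GVA)** replaces a posterior by the closest Gaussian in reverse Kullback–Leibler divergence (Opper and Archambeau, 2009). Its covariance is expensive to compute and store. Galy-Fajou, Perrone and Opper (2020) proposed *Gaussian Particle Flow* **(GPF)** to bring the cost down to linear in the dimension. A step with $N$ particles takes $O(N^2D)$ operations, but the covariance they represent has rank at most $N-1$. Their guarantees concern Gaussian targets, for which $D+1$ particles recover the solution at cubic cost per step. They leave open the effect of using few particles on other targets. Later guarantees for log-concave targets maintain a $D\times D$ matrix and use at least order $D$ gradients or Hessian-vector products.

This paper asks whether nearly linear cost is compatible with the full covariance when the goal is to produce draws. We prove that it is, for well-conditioned log-concave targets with bounded higher derivatives. Our method, *Gaussian Particle Amplification* **(GPA)**, samples the optimal Gaussian to any inverse-polynomial accuracy in total variation with $D^{o(1)}$ particles and gradients. The covariance need not be sparse or close to low rank, and the target need not be close to Gaussian.

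So few gradients cannot determine the covariance. GPA instead keeps the *law* of its particles correct along a convergent sequence of Gaussians. From batches of $n$ particles of earlier Gaussians, it builds an unbiased implicit estimate of the next one, with fluctuations of order $1/n$ rather than $1/\sqrt n$. It then converts these fluctuations into Gaussian noise and obtains $n^{3/2}$ new independent particles. Each stage thus produces more particles than all later stages need from it.

## 2. Gaussian Particle Amplification

### 2.1. Setting

Let $\pi\propto e^{-\varphi}$ be the target. Our first assumption is

**(A1)** $\varphi\in C^2(\mathbb R^D)$, $\ \kappa^{-1}I\preceq\nabla^2\varphi\preceq I$, and $|\nabla\varphi(0)|\le\sqrt D$.

The upper Hessian bound fixes the scale, and the last condition can be arranged by gradient descent and a translation. Under (A1), $\mathrm{KL}(q\|\pi)$ has a unique Gaussian minimizer $q_*=\mathcal N(m_*,C_*)$. It satisfies (Opper and Archambeau, 2009; Lambert et al., 2022)

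$$\mathbb E_{q_*}\nabla\varphi=0,\qquad \mathbb E_{q_*}\nabla^2\varphi=C_*^{-1}.\tag{1}$$

A *split* of a tensor $U$ divides its indices into two nonempty groups and so turns $U$ into a matrix. Let $|U|_{\rm sp}$ be the largest operator norm of these matrices, and let $|U|$ be the Frobenius norm. We write $U[V]$ for the contraction of the last indices of $U$ with all indices of $V$. Our second assumption is

**(A2)** $\varphi$ is smooth and $\sup_x|\nabla^j\varphi(x)|_{\rm sp}\le M_j$ for every $j\ge3$.

Section 3 gives models for which $M=(M_j)$ does not depend on the dimension. We count exact real operations, including the generation of standard normal variables. Earlier work is discussed in Appendix A.

### 2.2. Parameter dynamics

Fix a horizon $T$. Let $z=(\xi_{-1},\xi_0,\dots,\xi_T)$ be a standard Gaussian vector with blocks in $\mathbb R^D$, and let $\Pi_t$ select block $t$. We parametrize a Gaussian as the law of $m+\Gamma z$, and write $\theta_t=(m_t,\Gamma_t)$, $C_t=\Gamma_t\Gamma_t^\top$ and $q_t=\mathcal N(m_t,C_t)$. Starting from $m_0=0$ and $\Gamma_0=\Pi_0/\sqrt2$, define

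$$m_{t+1}=m_t-\mathbb E_{q_t}\nabla\varphi,\qquad \Gamma_{t+1}=A_t\Gamma_t+B_t,\tag{2}$$

where $A_t=I-\mathbb E_{q_t}\nabla^2\varphi$ and $B_t=(\Pi_t+\Pi_{t+1})/\sqrt2$. This is the Langevin scheme of Leimkuhler and Matthews (2013), with the force replaced by its best affine approximation.

Appendix C shows that $q_t$ converges geometrically to $q_*$, with no discretization bias. It also shows that block $t$ of $\Gamma_t$ is $I/\sqrt2$. This isotropic noise will absorb our estimation errors.

### 2.3. Particle dynamics

Suppose that independent particles from $q_0,\dots,q_{t-1}$ are available. We build estimates $(\hat m_s,\hat\Gamma_s)$ for $s\le t$, starting at $\theta_0$. Throughout, $\psi$ stands for either $\nabla\varphi$ or $\nabla^2\varphi$, and $P_j=\mathbb E_{q_s}\nabla^j\psi$.

**Coarse estimates.** We obtain $\tilde A_s$ and $\tilde P_j$ by replacing $\mathbb E_{q_s}$ with an average over $n$ particles. We obtain $\tilde\Gamma_s$ by running the second recursion in (2) with independent $\tilde A_0,\dots,\tilde A_{s-1}$.

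**Resampling a cloud.** Take $x_1,\dots,x_n\sim q_s$, with mean $\bar x$. Fix an orthogonal matrix $O$ whose first row is $(1,\dots,1)/\sqrt n$. Put $u_i=\sum_jO_{ij}x_j$ for $i\ge2$, and define

$$S=\frac1{n-1}\sum_{i=2}^nu_iu_i^\top,\qquad \Psi=\operatorname*{avg}_{\omega}\ \psi\Big(\bar x+\frac1{\sqrt n}\sum_{i=2}^n\omega_iu_i\Big).\tag{3}$$

Here $\omega$ ranges over a family of $n^6$ sign vectors whose coordinates are uniform and 6-wise independent. For $n$ a power of two, such a family is given by one fixed bit of the values of each polynomial of degree at most five over $\mathbb F_n$. The points in (3) are a variant of the resampling formula of Galy-Fajou et al. (2020, Equation 8). Each has law exactly $q_s$.

**Corrected estimates.** Step $s$ takes unused particles for one cloud, one batch for the $\tilde P_j$, one $\tilde A_s$, and three independent copies $\tilde\Gamma_s,\tilde\Gamma_s',\tilde\Gamma_s''$. It also draws $n^2$ standard Gaussian probes $v_i\in\mathbb R^D$ and sets $Q=n^{-2}\sum_iv_iv_i^\top$. Define

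$$\hat C_s=\hat\Gamma_s\tilde\Gamma_s'^{\top}+\tilde\Gamma_s''\hat\Gamma_s^\top-\tilde\Gamma_s''\tilde\Gamma_s'^{\top},\tag{4}$$

$$\hat\psi_s=\Psi+\tilde P_1[\hat m_s-\bar x]+\tfrac12\tilde P_2[\hat C_sQ-S].\tag{5}$$

Let $\hat g_s$ and $I-\hat A_s$ be the values of (5) for $\psi=\nabla\varphi$ and $\psi=\nabla^2\varphi$, respectively. The update is

$$\hat m_{s+1}=\hat m_s-\hat g_s,\qquad \hat\Gamma_{s+1}=\hat A_s\tilde\Gamma_s+\tilde A_s\hat\Gamma_s-\tilde A_s\tilde\Gamma_s+B_s.\tag{6}$$

These matrices and tensors are only applied to vectors. They are never formed.

### 2.4. Algorithm

The last ingredient is a *Gaussianization* routine, constructed in Appendix E. Given an estimator with small derivatives in its Gaussian inputs, it returns a vector whose law is nearly an isotropic Gaussian centered at the estimator's expectation.

**Algorithm 1: Gaussian Particle Amplification**

*Input:* a batch size $n$, which is a power of four. Put $N=n^{3/2}$ and $T=\lceil\kappa\log^2n\rceil$.

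1. Fill pool $0$ with $N$ independent draws from $q_0=\mathcal N(0,I/2)$.
2. For $t=1,\dots,T$:
   - Draw $z_1,\dots,z_N$ with standard Gaussian blocks before block $t$ and zeros elsewhere.
   - Holding the $z_i$ fixed, Gaussianize the estimator $(\hat m_t+\hat\Gamma_tz_i)_{i\le N}$ with output covariance $I/2$. Take the required inputs from unused particles in the earlier pools.
   - Store the $N$ resulting vectors as pool $t$.
3. Return the first particle of pool $T$.

**Guarantees for log-concave targets.** The algorithm uses directional derivatives of bounded order, which can be obtained from finite differences of gradients. Our main result counts gradients only.

**Theorem 1** *There is an absolute constant $\gamma$ with the following property. For every $\eta>0$ and every sequence $M$ there is a constant $c$, depending on $\eta$ and finitely many $M_j$, such that for all $D,\kappa\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 can be run with at most*

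$$\mathcal Q=c\,\big(\kappa^\gamma+(D/\varepsilon)^\eta\big)$$

*evaluations of $\nabla\varphi$, and at most $D\mathcal Q$ further operations and stored numbers, so that its output is within total variation $\varepsilon$ of $q_*$ for every $\varphi$ satisfying (A1) and (A2).*

Proof: See Appendix F, which uses Appendices B–E.

For fixed $\kappa$ and $M$, the dimension exponent of the gradient complexity is therefore zero. Some dependence on $D$ must remain. Gaussian targets with $\kappa=2$, for which $q_*=\pi$, already require $\Omega(\log D)$ queries (Chewi et al., 2023; OpenAI, 2026).

Higher smoothness is unnecessary if one fixed isotropic convolution can be evaluated.

**Theorem 2** *Assume only (A1), and let $\varphi^\circ(x)=\mathbb E\,\varphi(x+Z/2)$ with $Z\sim\mathcal N(0,I)$. A variant of Algorithm 1 satisfies the conclusion of Theorem 1, with evaluations of $\nabla\varphi^\circ$ in place of $\nabla\varphi$ and with $c$ depending only on $\eta$. Here $q_*$ is still the GVA of the original target $\pi$.*

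Proof: See Appendix G.

## 3. Examples

**Generalized linear models.** Let $\mathsf X$ be a design matrix with rows $\mathsf x_i$, $i\le n_{\rm obs}$, and consider

$$\varphi(x)=\tfrac12|x|^2+\sum_i\ell_i(\mathsf x_i^\top x),\qquad 0\le\ell_i''\le1.\tag{7}$$

Put $\kappa=1+\|\mathsf X\|_{\rm op}^2$. After rescaling, (A2) holds with $M_j=\sup_i\|\ell_i^{(j)}\|_\infty$, whatever the design (Appendix G). If these bounds are unavailable, Theorem 2 requires only one-dimensional Gaussian integrals of the $\ell_i'$.

**Corollary 3** *Consider logistic regression with a standard Gaussian prior and any design matrix, and let $\kappa=1+\|\mathsf X\|_{\rm op}^2$. For every $\eta>0$, a draw within total variation $\varepsilon$ of the full-covariance GVA can be generated in*

$$O_\eta\Big(\big(\mathrm{nnz}(\mathsf X)+D\big)\big(\kappa^\gamma+\kappa\log n_{\rm obs}+(D/\varepsilon)^\eta\big)\Big)$$

*real operations. Here $\mathrm{nnz}$ counts nonzero entries, and an exponential counts as one operation.*

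Proof: See Appendix G.

**Marginal summaries.** Separate runs give independent draws. In the settings above, Gaussian tail bounds show that $O(\delta^{-2}\log(2D))$ runs suffice to estimate all means of $q_*$ within $\delta$ standard deviations and all variances within a factor $1\pm\delta$, with probability $0.9$. Here $\delta\in(0,1)$, and $\varepsilon$ is a small constant divided by the number of runs.

## 4. Conclusion

For well-conditioned log-concave targets with bounded higher derivatives, draws from the optimal full-covariance Gaussian cost $D^{o(1)}$ gradients and $D^{1+o(1)}$ further operations. This is a complexity result. The exponent $\gamma$ and the constants are large and unoptimized, and we make no claim about practical speed or floating-point stability. We have not shown that (A2) can be removed when only $\nabla\varphi$ is available. It also remains open whether polylogarithmically many gradients suffice.

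## Appendix A. Related Work

**Full-covariance VI.** Convergence rates for smooth strongly log-concave targets are given by Lambert et al. (2022), Diao et al. (2023), Domke et al. (2023) and Kim et al. (2026). With a normalized Hessian Lipschitz constant $\lambda_H$, Park et al. (2026) reach objective gap $\varepsilon$ with $\tilde O(D\sqrt\kappa+\lambda_H^2D^3/\varepsilon)$ gradients. These methods assume less smoothness than Theorem 1, depend more mildly on $\kappa$, and return the parameters. They need order $D^2$ memory even if only one draw is wanted.

**Particle and matrix-free VI.** Liu et al. (2023) analyze GPF as Stein variational gradient descent with a bilinear kernel, with finite-particle results for Gaussian targets. Seeger and Nickisch (2008) and Knollmüller and Enßlin (2019) use implicit covariances, but their approximations are not the solution of (1).

**Subpolynomial sampling.** OpenAI (2026) samples $\pi$ itself with $D^{o(1)}$ queries, assuming only Hessian bounds with $\kappa=2$ and allowing unrestricted computation. That work also uses split norms and produces means with added Gaussian noise, by a different construction. It does not apply directly to $q_*$, whose score is unavailable and is defined through expectations under $q_*$. The amplification step resolves this circularity.

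**Borrowed tools.** Equations (4)–(6) follow the principle of one-step, or Neyman-orthogonal, estimation (Chernozhukov et al., 2018), and $Q$ is a Girard–Hutchinson trace estimator. The term sample amplification comes from Axelrod et al. (2020), who study it without an oracle. The case $j=3$ of (A2) appears in Chen and Gatmiry (2023). For iterated Poincaré inequalities, see Adamczak and Wolff (2015). Appendix E combines corrections of Cornish–Fisher type with the cumulant formula of Nourdin and Peccati (2010), and its last step is a higher-order Stein argument as in Fathi (2021).

## Appendix B. Estimates for random tensors

Fix $b\ge1$. We take $n$ such that

$$n^b\ge D/\varepsilon,\qquad n\ge\kappa^{\gamma_0},\qquad n\ge n_0(b,M).\tag{8}$$

We use the following conventions.

- A *constant* may depend on $b$, on finitely many $M_j$, and on fixed orders of derivatives and moments. All tensors have a constant number of indices, each of dimension $n^{O(1)}$.
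- The relation $x\lesssim y$ means $x\le c(\log n)^cy$ for a constant $c$. A quantity is *negligible* if it is $O(n^{-r})$ for every fixed $r$.
- We put $\tau=n^{-1/2}$. The letter $K$ denotes a factor $\lesssim T^{a}$, where $a$ is an absolute constant. It may change between lines but does not depend on the time index.

Only finitely many exponents $a$ occur. We choose the absolute constant $\gamma_0$, and later $n_0$, so that every $K$ is at most $n^{1/100}$.

Our random tensors are smooth functions of a Gaussian vector, with derivatives of polynomial growth. Each derivative in that vector adds one index. For constants $J\ge1$ and $p\ge2$, define

$$\|U\|=\|U\|_{J,p}=\max_{0\le j\le J}\big\|\,|\nabla^jU|_{\rm sp}\big\|_{L^p}.$$

A vector has no splits, so for vectors we omit the term $j=0$. We call tensors *independent* if they are functions of disjoint independent blocks of the input. Merging two indices, or applying a matrix of norm at most one to an index, cannot increase a split norm.

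**Lemma 4** *Suppose that the covariance of the Gaussian input has operator norm at most $\sigma^2$.*

*(a) Let $U\cdot V$ be a contraction over one or more pairs of indices that leaves each factor a free index. Then $|U\cdot V|_{\rm sp}\le|U|_{\rm sp}|V|_{\rm sp}$. Hence $\|U\cdot V\|_{J,p}\le2^J\|U\|_{J,2p}\|V\|_{J,2p}$, with $p$ in place of $2p$ for independent factors.*

*(b) $\big\|\,|U-\mathbb EU|_{\rm sp}\big\|_{L^p}\lesssim\sigma\big\|\,|\nabla U|_{\rm sp}\big\|_{L^p}$.*

*(c) If $U,V$ are independent, $\mathbb EV=0$, and $U[V]$ has a free index, then $\|U[V]\|\lesssim\sigma\|U\|\|V\|$.*

*(d) Let $a$ range over a finite family of unit vectors, and let $|U_a|_{\rm sp}\le1$. Form $\operatorname{avg}_aU_a\otimes a^{\otimes j}$, merging the copies of $a$ with $j$ distinct indices of $U_a$. A split with $i$ merged indices on one side has norm at most $\sqrt{\lambda_i\lambda_{j-i}}$, where*

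$$\lambda_i=\big\|\operatorname{avg}_a a^{\otimes i}(a^{\otimes i})^\top\big\|_{\rm op},\qquad 1=\lambda_0\ge\lambda_1\ge\cdots.$$

*In particular, for coordinate vectors and $j\ge1$,*

$$\Big|\sum_{i\le r}U_i\otimes e_i^{\otimes j}\Big|_{\rm sp}\le\sqrt r\,\max_i|U_i|_{\rm sp}.\tag{9}$$

*(e) Let $u_1,\dots,u_r\sim\mathcal N(0,C)$ be independent input blocks. If $U$ is independent of them and has at least three indices, then*

$$\Big\|U\Big[\frac1r\sum_iu_iu_i^\top-C\Big]\Big\|\lesssim(1+\sigma^2)\,r^{-1/2}\|U\|.$$

**Proof.** (a) Fix a split of $U\cdot V$ into inputs and outputs. After exchanging the names of the factors if necessary, $U$ has a free input and $V$ has a free output. Regard the contracted indices as outputs of $U$ and inputs of $V$. The resulting matrix is a product of a split of $U$ and a split of $V$, each tensored with an identity. The remaining claims follow from the Leibniz rule and Hölder's inequality.

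(b) We use the Maurey–Pisier argument. Rotate the centered input into an independent copy through a quarter turn. At each angle the velocity is a centered Gaussian independent of the position. By Jensen's inequality, it suffices to bound $\nabla U[g]$ for an independent centered Gaussian $g$ with covariance at most $\sigma^2I$.

Condition on $\nabla U$ and fix a split. We obtain a series $\sum_ig_iA_i$ of $d_1\times d_2$ matrices with standard normal coefficients. Its norm exceeds $x$ with probability at most $(d_1+d_2)e^{-x^2/(2v)}$, where $v$ is the larger of $\|\sum A_iA_i^\top\|_{\rm op}$ and $\|\sum A_i^\top A_i\|_{\rm op}$ (Tropp, 2012). These two quantities correspond to placing the new index on either side of the split. Thus $v\le\sigma^2|\nabla U|_{\rm sp}^2$, which proves (b).

(c) Each derivative is a sum of terms $\nabla^iU[\nabla^jV]$. For $j\ge1$, use (a). For $j=0$, condition on the input of $U$, apply (b), and then use (a).

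(d) Test the split against tensors $X,Y$. Cauchy–Schwarz bounds the result by

$$\big(\operatorname{avg}|X[a^{\otimes i}]|^2\big)^{1/2}\big(\operatorname{avg}|Y[a^{\otimes(j-i)}]|^2\big)^{1/2}\le\sqrt{\lambda_i\lambda_{j-i}}\,|X||Y|.$$

The $\lambda_i$ decrease because contracting with a unit vector cannot increase a Frobenius norm. For $r$ coordinate vectors, $\lambda_i=1/r$ when $i\ge1$.

(e) Condition on the input of $U$, and consider the expression with $\nabla^iU$ in place of $U$. Its second derivative in the $u$'s has split norm at most $2r^{-1/2}|\nabla^iU|_{\rm sp}$ by (9), and higher derivatives vanish. Its value and first derivative have conditional mean zero. Apply (b) once or twice. ∎

## Appendix C. Convergence of the parameter dynamics

**Lemma 5** *Assume (A1). Block $t$ of $\Gamma_t$ is $I/\sqrt2$, its later blocks vanish, and $I/2\preceq C_t\preceq\kappa I$. The Jacobian $\mathcal J_t$ of the update (2) has operator norm at most $1-1/\kappa$ for the Euclidean norm on $(m,\Gamma)$. Moreover,*

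$$\mathrm{TV}(q_T,q_*)\le3\kappa^{3/2}\sqrt D\,e^{-T/\kappa}.$$

**Proof.** The block structure follows by induction. It gives $C_t\succeq I/2$ and $\Gamma_tB_t^\top=I/2$, so

$$C_{t+1}=A_tC_tA_t+A_t+I.\tag{10}$$

We have $0\preceq A_t\preceq aI$ with $a=1-1/\kappa$. Since $a^2\kappa+a+1=\kappa$, the bound $C_t\preceq\kappa I$ is preserved.

Let $\mathcal E(\theta)=\mathbb E\varphi(m+\Gamma z)$. Gaussian integration by parts turns (2) into

$$\theta_{t+1}=\theta_t-\nabla\mathcal E(\theta_t)+(0,B_t).$$

The map $\theta\mapsto m+\Gamma z$ is an isometry into $L^2$. Hence $\kappa^{-1}I\preceq\nabla^2\mathcal E\preceq I$ everywhere, and each update is a contraction with factor $a$.

Run a second trajectory $\theta_t^*$ from $m_*$ and $\Gamma_0^*=(C_*-I/2)^{1/2}\Pi_{-1}+\Pi_0/\sqrt2$. It has the same block structure, so (1) and (10) show that its law is $q_*$ at every time. By (1) and (A1), $|\nabla\varphi(m_*)|\le\sqrt{\operatorname{tr}C_*}\le\sqrt{\kappa D}$. Strong convexity then gives $|m_*|\le2\kappa^{3/2}\sqrt D$. Therefore

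$$|\theta_T-\theta_T^*|\le3\kappa^{3/2}\sqrt D\,e^{-T/\kappa}.$$

Condition on the blocks of $z$ before block $T$. The two laws become Gaussians with covariance $I/2$, whose total variation distance is at most the distance between their means. Averaging completes the proof. ∎

## Appendix D. Fluctuations of the corrected estimates

In this appendix the particles are exactly independent with laws $q_s$. Derivatives are taken in all particles and probes, so Lemma 4 applies with $\sigma^2=\kappa$.

**Proposition 6** *Assume (A1) and (A2), and fix $J,p$. For every $s\le t$, the estimates $\hat m_s,\hat\Gamma_s$ are unbiased, and*

$$\|\hat m_s-m_s\|+\|\hat\Gamma_s-\Gamma_s\|\le K/n.$$

All products in the proof have independent factors, so the same pair $(J,p)$ is used at every step.

### D.1. Coarse estimates

By (9) and Lemma 4(b), the centered tensors $\tilde A_s-A_s$ and $\tilde P_j-P_j$ have norm at most $K\tau$. The centered error $E_s=\tilde\Gamma_s-\Gamma_s$ obeys

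$$E_{s+1}=A_sE_s+(\tilde A_s-A_s)(\Gamma_s+E_s).$$

Thus $\|E_{s+1}\|\le(1+K\tau)\|E_s\|+K\tau$. Since $TK\tau\le1$, we obtain $\|E_s\|\le K\tau$ after enlarging $K$.

### D.2. The resampled cloud

Call a random tensor a *remainder* if it has mean zero and norm at most $K/n$. We claim that

$$\Psi=P_0+P_1[\bar x-m_s]+\tfrac12P_2[S-C_s]+\text{remainder}.\tag{11}$$

Put $u_1=\sqrt n(\bar x-m_s)$. The vectors $u_1,\dots,u_n$ are independent with law $\mathcal N(0,C_s)$. The change of variables from $x$ to $u$ is an isometry, so we may differentiate in $u$. With $a=(1,\omega_2,\dots,\omega_n)/\sqrt n$,

$$\nabla^j\Psi=\operatorname{avg}_a\nabla^j\psi\Big(m_s+\sum_ia_iu_i\Big)\otimes a^{\otimes j}.$$

We have $\operatorname{avg}a=e_1/\sqrt n$ and $\operatorname{avg}aa^\top=I/n$. In particular, $\lambda_1=1/n$.

The matrix defining $\lambda_3$ is indexed by ordered triples. By 6-wise independence, an entry equals $n^{-3}$ if the same elements of $\{2,\dots,n\}$ occur an odd number of times in both triples, and is zero otherwise. A row with three distinct indices has six nonzero entries. A row with a repeated index has at most $3n$. Hence $\lambda_3\le3/n^2$.

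For $j\ge3$, Lemma 4(d) now gives $|\nabla^j\Psi|_{\rm sp}\lesssim1/n$. Indeed, the relevant factor is at most $\sqrt{\lambda_3}$ if all merged indices lie on one side, and at most $\lambda_1$ otherwise.

Let $S_0=n^{-1}\sum_{i=1}^nu_iu_i^\top$, and consider

$$\Psi-P_0-P_1[\bar x-m_s]-\tfrac12P_2[S_0-C_s].$$

By the formulas for $\operatorname{avg}a$ and $\operatorname{avg}aa^\top$, this tensor and its first two derivatives have mean zero. Its higher derivatives are those of $\Psi$. Three applications of Lemma 4(b) show that it is a remainder. Finally,

$$S_0-S=n^{-1}\big\{(u_1u_1^\top-C_s)-(S-C_s)\big\},$$

so $P_2[S_0-S]$ is a remainder by Lemma 4(e). This proves (11).

### D.3. One step

Write $\Delta_s=(\Delta m,\Delta\Gamma)=(\hat m_s-m_s,\hat\Gamma_s-\Gamma_s)$. Assume inductively that both components are centered and have norm at most $\tau$.

Suppose that $\hat U,\hat V$ estimate $U,V$ with errors $\Delta U,\Delta V$, and that $\tilde U,\tilde V$ have errors $E_U,E_V$. Then

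$$\hat U\tilde V+\tilde U\hat V-\tilde U\tilde V-UV=\Delta U\,V+U\Delta V+\big(\Delta U\,E_V+E_U\Delta V-E_UE_V\big).\tag{12}$$

For (4), each product in parentheses has independent centered factors of norm at most $K\tau$. Lemma 4(a) gives

$$\hat C_s-C_s=\Delta\Gamma\,\Gamma_s^\top+\Gamma_s\Delta\Gamma^\top+\text{remainder}.\tag{13}$$

In particular, $\|\hat C_s-C_s\|\le K\tau$. Substituting (11) into (5) gives

$$\begin{aligned}\hat\psi_s-P_0={}&P_1[\Delta m]+\tfrac12P_2[\hat C_s-C_s]+(\tilde P_1-P_1)[\hat m_s-\bar x]\\&+\tfrac12(\tilde P_2-P_2)\big[(\hat C_s-C_s)-(S-C_s)\big]+\tfrac12\tilde P_2[\hat C_s(Q-I)]+\text{remainder}.\end{aligned}$$

The third and fourth terms are remainders by Lemma 4(c) and (e). For the fifth, first contract $\tilde P_2$ with $\hat C_s$ over one index. This gives a tensor of norm at most $K$ that is independent of the probes. Lemma 4(e) with $r=n^2$ shows that this term is also a remainder. Using (13) and Lemma 4(c), we conclude that

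$$\hat\psi_s-P_0=\mathcal L_\psi\Delta_s+\text{remainder},\qquad \mathcal L_\psi\Delta_s=P_1[\Delta m]+P_2[\Delta\Gamma\,\Gamma_s^\top].$$

By Gaussian integration by parts, $\mathcal L_\psi$ is the differential of $\theta\mapsto\mathbb E\psi(m+\Gamma z)$ at $\theta_s$. Lemma 4(c) also gives $\|\hat A_s-A_s\|\le K\tau$. We may therefore apply (12) to (6), again with independent factors, and obtain

$$\Delta_{s+1}=\mathcal J_s\Delta_s+\mathcal R_s,\qquad \mathcal J_s\Delta_s=\big(\Delta m-\mathcal L_{\nabla\varphi}\Delta_s,\ A_s\Delta\Gamma-(\mathcal L_{\nabla^2\varphi}\Delta_s)\Gamma_s\big).\tag{14}$$

Both components of $\mathcal R_s$ are remainders. In particular, $\mathbb E\Delta_{s+1}=0$.

### D.4. Accumulation over time

Fix $1\le j\le J$. Let $\alpha_s$ be the $L^p$ norm of $|\nabla^j\Delta_s|_{\rm sp}$ when all entries of $(m,\Gamma)$ are treated as a single index. The matrix $\mathcal J_s$ acts on that index and has norm at most one. Hence

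$$\alpha_{s+1}\le\alpha_s+K/n.$$

Let $\beta_s$ be the $L^p$ norm of $|\nabla^j\hat\Gamma_s|_{\rm sp}$, with the two matrix indices kept separate. View $\mathcal L_{\nabla^2\varphi}$ as a tensor with a row index, a column index and a parameter index. Its split norm is at most $M_3+\sqrt\kappa M_4$. Lemma 4(a) and (14) give

$$\beta_{s+1}\le\beta_s+K\alpha_s+K/n.$$

Both sequences start at zero, so both are at most $K^2T^2/n$. Lemma 4(b) supplies the bound on the undifferentiated matrix $\hat\Gamma_{s+1}-\Gamma_{s+1}$.

The resulting bound has the form $K/n$ and is smaller than $\tau$. The factors in Section D.3 depended only on the induction hypothesis with threshold $\tau$, so they do not grow with $s$. This closes the induction. ∎

## Appendix E. Gaussianization

Let $W\sim\mathcal N(\mu,\Sigma)$. We can obtain independent copies of $W$, but we know neither $\mu$ nor $\Sigma$.

**Proposition 7** *There are constants $J,p$ depending only on $b$, and a number $\Lambda\le2n^{1/20}$ depending only on $b,n$, such that the following holds for $n\ge n_0$. Let $V(W)\in\mathbb R^d$ and $\tilde\Sigma(W)$ be given functions, with $d,\dim W\le n^{b+3}$. Suppose that*

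$$\mathbb E\tilde\Sigma=\Sigma,\qquad\|\tilde\Sigma\|_{J,p}\le n^{1/100},\qquad\|V\|_{J,p}\le n^{-1/10}.$$

*From a constant number of copies of $W$ and additional standard Gaussians, the construction below produces a vector within total variation $n^{-b-2}$ of $\mathcal N(\mathbb EV,\Lambda^2I)$.*

The construction has two constant integer parameters: a cumulant order $k$ and a number of rounds $\rho$. Derivatives and products are nested to constant depth. We suppress the indices of the norms, with the understanding that a right-hand side may use larger constant indices than its left-hand side. The pair $(J,p)$ is chosen last to cover them all.

### E.1. Estimating cumulants

Let $\Omega$ consist of a constant number of copies of $W$ and standard Gaussian vectors. We reuse $\Sigma$ for its covariance and $\tilde\Sigma$ for the corresponding block-diagonal estimator, which is exactly the identity on the standard Gaussian blocks. Then $\|\tilde\Sigma\|\lesssim n^{1/100}$.

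For independent copies $\Omega^{(1)},\Omega^{(2)},\Omega^{(3)}$ and $r\in[0,1]$, put

$$\Omega_r=r\Omega+(1-r)\Omega^{(1)}+\sqrt{r(1-r)}\,\big(\Omega^{(2)}-\Omega^{(3)}\big).$$

The coefficients sum to one, and so do their squares. Thus $\Omega_r$ has the law of $\Omega$ and has correlation $r$ with it. Expansion in Hermite polynomials gives the classical identity

$$\mathrm{Cov}(F_1(\Omega),F_2(\Omega))=\int_0^1\mathbb E\big\langle\nabla F_1(\Omega_r),\Sigma\nabla F_2(\Omega)\big\rangle\,dr.\tag{15}$$

The integrand is a power series $\sum_\nu c_\nu r^\nu$ with $\sum_\nu|c_\nu|\le\|\Sigma\|_{\rm op}\|\nabla F_1\|_{L^2}\|\nabla F_2\|_{L^2}$.

We discretize this integral. Let $L=\lceil\log^2n\rceil$, and use the $L$-point Gauss–Legendre rule on each interval $[1-2^{-i},1-2^{-i-1}]$, $0\le i<L$. Denote all the nodes and weights by $r_i,w_i$. The weights are positive and sum to less than one.

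For each interval, the concentric complex disc whose radius is three times its half-length lies in the unit disc. By Cauchy's estimate, every $r^\nu$ is within $\frac32 9^{-L}$ of a polynomial of degree $2L-1$ on that interval. Including the omitted interval of length $2^{-L}$, we get

$$\sup_{\nu\ge0}\Big|\sum_iw_ir_i^\nu-\int_0^1r^\nu dr\Big|\le2^{1-L}.$$

The quadrature error in (15) is therefore negligible whenever the gradients have $L^2$ norm $n^{O(1)}$.

For vector functions $V_1,V_2,\dots$ of $\Omega$, define $R_1=V_1$ and

$$R_{l+1}(\Omega,\cdot)=\sum_iw_i\,(\nabla_\Omega R_l)(\Omega_{r_i},\cdot)\ \tilde\Sigma(\Omega^{(4)})\ \nabla V_{l+1}(\Omega)^\top.\tag{16}$$

Each level uses four fresh copies $\Omega^{(1)},\dots,\Omega^{(4)}$. The dot stands for the auxiliary copies, which $\nabla_\Omega$ does not differentiate. The tensor $R_l$ has $l$ indices and is multilinear in $V_1,\dots,V_l$. By Lemma 4(a),

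$$\|R_l\|\lesssim\|V_1\|\prod_{i=2}^l\big\|\tilde\Sigma\,\nabla V_i^\top\big\|.\tag{17}$$

Each factor in the product is $\lesssim n^{1/100}\|V_i\|$. If $V_i$ is one of the standard Gaussian blocks, that factor equals one.

Now let all $V_i$ equal a centered vector $Y$ with $\|Y\|\lesssim1$. For a smooth vector field $h$, apply (15) entrywise to $\mathbb E[R_l\mid\Omega]$ and $\nabla^{l-1}h(Y)$, successively for $l=1,\dots,k$. This gives

$$\mathbb E\langle Y,h(Y)\rangle=\sum_{l=2}^k\big\langle\mathbb ER_l,\mathbb E\nabla^{l-1}h(Y)\big\rangle+\mathbb E\big\langle R_{k+1},\nabla^kh(Y)\big\rangle+\text{negligible},\tag{18}$$

provided that $\nabla h(Y),\dots,\nabla^kh(Y)$ have Frobenius norm $n^{O(1)}$ in $L^4$.

Take $h(x)=u\langle u,x\rangle^{j-1}$ with $|u|=1$ and $2\le j\le k$. The fixed moments of $y=\langle u,Y\rangle$ are $n^{O(1)}$ by the Gaussian Poincaré inequality in $L^p$. Equation (18) becomes

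$$\mathbb Ey^j=\sum_{l=2}^j\binom{j-1}{l-1}(l-1)!\ \mathbb ER_l[u^{\otimes l}]\ \mathbb Ey^{j-l}+\text{negligible}.$$

This is the usual recursion between moments and cumulants. Define $\mathcal C_l(V_1,\dots,V_l)=(l-1)!\,\mathrm{Sym}\,R_l$, where $\mathrm{Sym}$ averages over permutations of the indices. Induction on $j$ and polarization show that the cumulant tensors satisfy

$$\mathrm{cum}_l(Y)=\mathbb E\,\mathcal C_l(Y,\dots,Y)+\text{negligible},\qquad2\le l\le k.\tag{19}$$

Both sides are invariant under translations of $Y$, so (19) does not require centering.

### E.2. Cancelling cumulants

Suppose that $U_2,\dots,U_k$ are symmetric random tensors of orders $2,\dots,k$, with $\|U_l\|\lesssim\delta\le n^{-1/10}$. Draw fresh standard Gaussians $\xi,\xi'\in\mathbb R^d$, put $\zeta=\xi+\mathrm i\xi'$, and define

$$G=-\sum_{l=2}^k\frac1{l!}\,\mathrm{Re}\ U_l\big[\zeta^{\otimes(l-1)}\big].$$

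The law of $\zeta$ is invariant under multiplication by a complex phase. Hence every homogeneous polynomial in $\zeta$ of positive degree has mean zero. It follows that

$$\mathbb EG=0,\qquad\mathbb E\nabla_\xi^{l-1}G=-\mathbb EU_l/l\quad(2\le l\le k).$$

The same observation bounds $G$. Condition on the input of $U_l$ and consider $\mathrm{Re}\,(\nabla^jU_l)[\zeta^{\otimes(l-1)}]$. Its derivative of order $l-1$ in $(\xi,\xi')$ has split norm at most a constant times $|\nabla^jU_l|_{\rm sp}$. Higher derivatives vanish, and lower ones are centered. Repeated use of Lemma 4(b), with $\sigma=1$, gives $\|G\|\lesssim\delta$.

Expand $\mathcal C_l(\xi+G,\dots,\xi+G)$ by multilinearity. Let $U_l'$ be the sum of the terms containing $G$ at least twice. By (17),

$$\|U_l'\|\lesssim(n^{1/100}\delta)^2\le\delta^{3/2}.\tag{20}$$

To identify the other terms, apply (19) to $\xi+\lambda G$ for $|\lambda|\le1$. The cumulant and its estimate are polynomials in $\lambda$ of degree at most $l$, so their coefficients agree up to negligible errors.

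The constant coefficient of the cumulant is $\mathbf 1_{l=2}I$. To find the linear coefficient, note that the term linear in $\lambda$ in the formal cumulant generating function is

$$\mathbb E\big[\langle u,G\rangle e^{\langle u,\xi\rangle-|u|^2/2}\big]=\mathbb E\langle u,G(\xi+u,\cdot)\rangle.$$

Its $l$th derivative at $u=0$ is $l\,\mathrm{Sym}\,\mathbb E\nabla_\xi^{l-1}G=-\mathbb EU_l$. Therefore

$$\mathrm{cum}_l(\xi+G)=\mathbf 1_{l=2}I-\mathbb EU_l+\mathbb EU_l'+\text{negligible}.\tag{21}$$

Start with $U_l=\mathcal C_l(V,\dots,V)$, whose norm is $\lesssim n^{-1/10}$ by (17). Repeat the construction $\rho$ times, each time replacing $U_l$ by $U_l'$. Evaluate $V$ and the resulting vectors $\xi_i+G_i$ on mutually independent inputs, and put

$$Y=V-\mathbb EV+\sum_{i=1}^\rho(\xi_i+G_i).$$

Then $Y$ is centered and $\|Y\|\lesssim1$. Cumulants of independent vectors add, so (21) telescopes. A tensor with an index of dimension $d$ satisfies $|U|\le\sqrt d\,|U|_{\rm sp}$. With $\delta_\rho=n^{-(3/2)^\rho/10}$, we conclude from (20) that

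$$\big|\mathrm{cum}_l(Y)-\mathbf 1_{l=2}\,\rho I\big|\lesssim\sqrt d\,\delta_\rho,\qquad2\le l\le k.\tag{22}$$

### E.3. Total variation

The routine returns

$$V+\sum_{i=1}^\rho(\xi_i+G_i)+n^{1/20}Z,$$

where $Z$ is a fresh standard Gaussian. Set $\Lambda^2=n^{1/10}+\rho$.

For a Borel set $A$, let $f(y)=\mathbb P(y+n^{1/20}Z\in A)$. Bessel's inequality for Hermite polynomials gives $|\nabla^lf|\le\sqrt{l!}\,n^{-l/20}$. Let $Y_0\sim\mathcal N(0,\rho I)$ be independent of $Y$. It remains to compare $\mathbb Ef(Y)$ with $\mathbb Ef(Y_0)$.

For $\alpha\in[0,\pi/2]$, put $h(y)=\mathbb E(\nabla f)(y\sin\alpha+Y_0\cos\alpha)$. Integration by parts in $Y_0$ gives

$$\frac d{d\alpha}\mathbb Ef(Y\sin\alpha+Y_0\cos\alpha)=\cos\alpha\ \mathbb E\big[\langle Y,h(Y)\rangle-\rho\operatorname{div}h(Y)\big].$$

Expand the first term by (18). The derivatives of $h$ are symmetric tensors, so (19) and (22) control the sum, and the part $\rho I$ of its first term cancels the divergence. By (17), $\mathbb E|R_{k+1}|\lesssim\sqrt d\,n^{k/100}$. Integrating in $\alpha$ yields

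$$|\mathbb Ef(Y)-\mathbb Ef(Y_0)|\lesssim\sqrt d\,\big(\delta_\rho+n^{-k/25}\big),$$

uniformly in $A$. Since $d\le n^{b+3}$, sufficiently large constants $k,\rho$ make this at most $n^{-b-2}$. The construction has constant depth, and the quadrature nodes in (16) share their inputs. It therefore uses a constant number of copies of $W$. ∎

## Appendix F. Proof of Theorem 1

### F.1. One stage with exact inputs

Let $W$ contain the particles and probes used to compute $(\hat m_t,\hat\Gamma_t)$, together with particles for two further independent coarse recursions. It contains at most $5nT$ particles from each $q_s$, $s<t$.

The covariance of $W$ is block diagonal. Define $\tilde\Sigma$ to be the identity on the probes, and $\tilde\Gamma_s\tilde\Gamma_s'^\top$ on each particle from $q_s$, using the two further recursions. This estimator is unbiased. By Section D.1, each block differs from its mean by at most $K\tau$ in norm. By (9),

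$$\|\tilde\Sigma\|\le\kappa+T\sqrt{5nT}\,K\tau\le n^{1/100}.$$

Next, put $V=\sqrt2\Lambda\,(\hat m_t+\hat\Gamma_tz_i)_{i\le N}$, and fix $1\le j\le J$. Stacking $N$ copies of $\nabla_W^j\hat m_t$ multiplies its split norm by at most $\sqrt N$, by (9). The tensor $\big((\nabla_W^j\hat\Gamma_t)z_i\big)_{i\le N}$ is centered in the $z_i$. By (9), its derivative in them has split norm at most $\sqrt N|\nabla_W^j\hat\Gamma_t|_{\rm sp}$. Lemma 4(b) and Proposition 6 give

$$\big\|\,|\nabla_W^jV|_{\rm sp}\big\|_{L^p(W,z)}\le K\Lambda\frac{\sqrt N}{n}\le2n^{-19/100}.$$

Increase the constant $p$ if necessary. By Markov's inequality, outside a set of $z$'s of probability $n^{-b-2}$, the conditional norm $\|V\|_{J,p}$ is at most $n^{-1/10}$.

Apply Proposition 7 for these $z$'s and divide its output by $\sqrt2\Lambda$. By unbiasedness, the result is within $n^{-b-2}$ of $\bigotimes_i\mathcal N(m_t+\Gamma_tz_i,I/2)$. By Lemma 5, averaging this law over the $z_i$ gives $q_t^{\otimes N}$. Thus, with exact inputs, pool $t$ is within $2n^{-b-2}$ of $q_t^{\otimes N}$.

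### F.2. All stages

A stage consumes $O(nT)$ particles from each earlier pool. All stages together consume $O(nT^2)\le N$ from any one pool, so no pool runs out.

We claim that after stage $t$, the unused particles are jointly within $2tn^{-b-2}$ of the product of their intended laws. Under that product law, the inputs of the next stage are independent of the particles it leaves unused. Its output is therefore independent of them as well. Section F.1 and the contraction of total variation under Markov kernels prove the claim by induction.

Together with Lemma 5, this bounds the final error by

$$2Tn^{-b-2}+3\kappa^{3/2}\sqrt D\,e^{-\log^2n}\le n^{-b}\le\varepsilon.$$

### F.3. Cost

Count as one *gate* a scalar operation, a sum, scaling, inner product or standard Gaussian draw in $\mathbb R^D$, or an evaluation of $\nabla^j\varphi(y)[v_1,\dots,v_{j-1}]$.

Applying $\tilde\Gamma_s$ or its transpose takes $O(Tn)$ gates. Once $\hat m_s$ and the vectors $\hat C_sv_i$ are stored, computing $\hat g_s$ or applying $\hat A_s$ takes $O(n^6)$ gates. By (6), applying $\hat\Gamma_{s+1}$ or its transpose calls the corresponding operation for $\hat\Gamma_s$ only once. It therefore takes $O(Tn^6)$ gates. There are $n^2$ probes in each of at most $T$ steps, so evaluating $V$ takes $O(T^2n^8)$ gates. Applying $\tilde\Sigma$ costs less.

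Represent each tensor in Appendix E by a program that evaluates its multilinear form. Reverse-mode differentiation computes the gradient of a scalar program, in all its inputs, with a constant-factor increase in size (Baur and Strassen, 1983). Our gates are closed under this operation: by symmetry, the adjoints of a gate of order $j$ are gates of orders $j$ and $j+1$.

Consequently, differentiating a tensor or leaving one index free costs a constant factor. A contraction over one index costs a constant times the sum of the costs of its factors. Symmetrization and taking real parts cost constant factors by multilinearity. Appendix E nests these operations, and sums of $L^2$ terms, to constant depth. Hence the whole algorithm uses $\lesssim T^3n^8$ gates, all of constant order. This is at most $n^9$.

Finally, replace each derivative gate of order $j\ge2$ by the finite difference

$$h^{-(j-1)}\sum_{A\subseteq\{1,\dots,j-1\}}(-1)^{j-1-|A|}\,\nabla\varphi\Big(y+h\sum_{i\in A}v_i\Big).$$

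Its error is at most $hM_{j+1}\big(\sum_i|v_i|\big)\prod_i|v_i|$.

The algorithm is a fixed finite composition of gates, followed by the addition of fresh isotropic Gaussian noise whose variance is bounded below by an absolute constant. Restrict its other random inputs to a ball of probability $1-\varepsilon$. On this ball, (A1) and (A2) bound all intermediate values and all local Lipschitz constants of the gates, uniformly in $\varphi$. A sufficiently small $h$, independent of $\varphi$, therefore moves the output before the final noise by at most $\varepsilon$. This changes the output law by $O(\varepsilon)$ in total variation, which we absorb by rescaling $\varepsilon$.

Each gate now takes $O(1)$ gradients and $O(D)$ operations. Choose $b=\max(1,9/\eta)$, and let $n$ be the smallest power of four satisfying (8). The bound $O(n^9)$ proves Theorem 1 with $\gamma=9\gamma_0$. ∎

## Appendix G. Smoothed potentials and linear models

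### G.1. Proof of Theorem 2

We first verify (A2) for $\varphi^\circ$. Write $Z/2=(Z_1+Z_2)/\sqrt8$ with independent standard Gaussians. Fix a split of $\nabla^j\varphi^\circ$ with $i$ indices on one side, and test it against tensors $X,Y$. Keep one derivative from each side on $\varphi$. Integrate the remaining derivatives by parts, those of the first side in $Z_1$ and those of the second in $Z_2$. Writing $\mathrm{He}_l$ for the Hermite tensors, we obtain

$$\langle\nabla^j\varphi^\circ(x),X\otimes Y\rangle=8^{(j-2)/2}\,\mathbb E\big\langle X[\mathrm{He}_{i-1}(Z_1)],\ \nabla^2\varphi(x+Z/2)\,Y[\mathrm{He}_{j-i-1}(Z_2)]\big\rangle.$$

Since $\mathbb E|X[\mathrm{He}_l]|^2\le l!\,|X|^2$, we may take $M_j=8^{(j-2)/2}\sqrt{(j-2)!}$.

Keep the trajectory (2), whose analysis used only (A1), but let pool $t$ have law $q_t^\circ=\mathcal N(m_t,C_t-I/4)$. The expected gradient and Hessian of $\varphi^\circ$ under $q_t^\circ$ equal those of $\varphi$ under $q_t$. Since $C_t\succeq I/2$, this identity also holds for parameters near $\theta_t$. The Jacobians in (14) are therefore unchanged.

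Run the algorithm with $\varphi^\circ$ in place of $\varphi$ and pool $0$ drawn from $q_0^\circ$. Subtract $I/4$ from (4) and from the particle blocks of $\tilde\Sigma$. In Section F.1, use $2\Lambda$ in place of $\sqrt2\Lambda$, so that the output noise has covariance $I/4$. Appendices D and F then apply with $q_t^\circ$ as the particle law and $C_t-I/4$ as its covariance. Adding an independent $\mathcal N(0,I/4)$ vector to the final particle gives the required approximation of $q_*$. ∎

### G.2. Proof of Corollary 3

In (7), replace $\varphi(x)$ by $\varphi(x/\sqrt\kappa)$. The Hessian then lies between $\kappa^{-1}I$ and $I$. The vectors $a_i=\mathsf x_i/\sqrt\kappa$ satisfy $\sum_ia_ia_i^\top\preceq I$, and in particular $|a_i|\le1$. For any tensor $X$ of order $l\ge1$,

$$\sum_i\langle X,a_i^{\otimes l}\rangle^2\le\sum_i|X[a_i]|^2\le|X|^2.$$

For $j\ge3$, the $j$th derivative of the rescaled potential is $\sum_i\ell_i^{(j)}(a_i^\top x)\,a_i^{\otimes j}$. Cauchy–Schwarz bounds each of its splits by $\sup_i\|\ell_i^{(j)}\|_\infty$.

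For the logistic loss, these bounds depend only on $j$. The rescaled gradient at zero has norm at most $\sqrt{n_{\rm obs}}$, and each unit gradient step multiplies this norm by at most $1-1/\kappa$. After $\lceil\kappa\log n_{\rm obs}\rceil$ steps, a translation gives (A1). The GVA is equivariant under invertible affine maps, and one gradient costs $O(\mathrm{nnz}(\mathsf X)+D)$ operations. Theorem 1 gives the result. ∎
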